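\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hb}{\hat\beta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Iso}{Iso}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Optimal tree inference with doubly stochastic fusion penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted fusion penalties arrange $K$ noisy group means in a tree. Their known
oracle properties require a fixed number of groups or well-separated classes. We
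show that one change makes them asymptotically optimal without either assumption:
the exponential weights are rescaled to form a doubly stochastic matrix. For a
single feature, the path is still a tree and is computed in
$\mathcal{O}(K\log K)$ operations. At an explicit height it attains the Bayes risk
for every distribution of the means. In unbalanced designs, a variant does
asymptotically as well as every level of every fusion tree, including trees built
with knowledge of the true means. For $p$ features, ordinary Euclidean convex
clustering with these weights is within a factor $\sqrt p$ of the Bayes risk, and
a directional penalty attains that risk. The rescaling cannot be omitted. There
are configurations where our risk tends to zero, while no distance-decreasing
weights, however tuned, improve on the raw group means. The proofs rest on an
exact link between the fusion path, Tweedie's formula and the Good--Gaskins
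density estimator, and on a stability inequality for matrix scaling.
\end{abstract}

\section{Introduction}

Suppose that some traits are recorded in a large number $K$ of groups, such as
species or experimental conditions. A fusion penalty pulls the fitted group means
towards each other. As its level grows the fitted means merge, and if they never
separate again the result is a tree.

\citet{cgr} asked for weights that meet three requirements: the path should be a
tree, it should be cheap to compute, and the estimator should be statistically
efficient. For a single feature they proved that distance-decreasing weights give
a tree and that exponential weights allow an $\mathcal{O}(K\log K)$ algorithm.
Their statistical guarantee holds $K$ fixed and lets the number of replicates
grow, so that distinct means eventually become easy to tell apart.

The data that motivate the method have many groups and few replicates. The classes
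then overlap, if there are classes at all, and exact recovery is out of reach. The
natural benchmark is that of \citet{robbins}: the risk of an oracle who knows the
distribution of the true means. To our knowledge, no rule for choosing fusion
weights was known to reach this benchmark, or even a constant multiple of it. We
give such a rule, and we prove that distance-decreasing weights can miss the
benchmark by an unbounded factor.

Section~\ref{sec:model} defines the weights and reviews earlier work.
Section~\ref{sec:opt} links the criterion to Tweedie's formula.
Section~\ref{sec:tree} shows that the path is a tree, and Section~\ref{sec:algo}
computes it. Section~\ref{sec:stat} states the main results, which are proved in
the Appendix.

\section{A doubly stochastic framework for tree inference}
\label{sec:model}

Group $k$ has $n_k$ replicates in $\R^p$, with independent
$\mathcal N(0,\sigma^2I_p)$ errors and $\sigma$ known. Put
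$m_k=n_k/\max_\ell n_\ell$ and multiply the group averages by
$(\max_\ell n_\ell)^{1/2}/\sigma$. This gives independent observations
\[
  y_k\sim\mathcal N(\theta_k,I_p/m_k),\qquad k=1,\dots,K,\quad K\ge2.
\]
The design is \emph{balanced} when all $m_k=1$. The $y_k$ are almost surely
distinct. With $\|\cdot\|$ the Euclidean norm, write
$d_{k\ell}=\|y_\ell-y_k\|$, $e_{k\ell}=(y_\ell-y_k)/d_{k\ell}$ and $e_{kk}=0$.
Given symmetric weights $w_{k\ell}\ge0$, we study
\begin{equation}\label{eq:crit}
  \hb(\lambda)=\argmin_{\beta\in\R^{Kp}}\ \frac12\sum_k m_k\|y_k-\beta_k\|^2
  +\lambda\sum_{k<\ell}w_{k\ell}\,\Omega_{k\ell}(\beta_\ell-\beta_k),
\end{equation}
where
\[
  \Omega_{k\ell}(x)=\eta\|x\|+(1-\eta)\,|\ip{x}{e_{k\ell}}|,\qquad 0\le\eta\le1.
\]
The case $\eta=1$ is Euclidean convex clustering \citep{hocking}. We call $\eta=0$
the \emph{directional} penalty. When $p=1$, every $\eta$ gives
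$\Omega_{k\ell}(x)=|x|$, and \eqref{eq:crit} is the criterion of \citet{cgr}.

Fix a bandwidth $h\in(0,1]$ and let $G_{k\ell}=\exp(-d_{k\ell}/h)$. The
\emph{doubly stochastic weights} are
\begin{equation}\label{eq:W}
  W_{k\ell}=a_ka_\ell G_{k\ell},\qquad\text{with $a_k>0$ such that }
  \sum_{\ell=1}^KW_{k\ell}=1\ \text{ for all }k .
\end{equation}
The diagonal is included in the row sums. The matrix $G$ is positive semidefinite,
because $e^{-\|x\|}$ has a positive Fourier transform. The scaling $a$ of
\citet{sinkhorn} is therefore the unique minimizer, on the positive orthant, of
the strictly convex and coercive function
\begin{equation}\label{eq:sink}
  \tfrac12a^TGa-\textstyle\sum_k\log a_k .
\end{equation}
For estimation, the path will always be cut at
\[
  \lambda_h=2/h .
\]

\paragraph*{Links to existing works.}
The oracle properties of \citet{bondell} and \citet{cgr} concern fixed $K$.
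Nonconvex fusion penalties have oracle properties for growing $K$ under a minimum
gap between distinct values \citep{ke,ma,stokell}. For weighted convex clustering,
\citet{sun} and \citet{dunlap} treat separated clusters. \citet{tan} and, for
general affinity graphs, \citet{rosen} bound the mean squared error. Their bounds
involve the penalty evaluated at the true means and are not comparisons with the
Bayes risk. A symmetric convex penalty that is fixed in advance cannot in general
attain that risk \citep{celentano,cm}, since its proximal map is $1$-Lipschitz and
the Bayes rule need not be. The weights must therefore depend on the data.

Outside the family of fusion penalties, the benchmark is attained by kernel
methods \citep{brown} and by nonparametric maximum likelihood \citep{jiang,saha}.
For bounded means the latter has a remainder of order $1/K$ up to logarithms. This
is smaller than ours, and we claim no improvement on it. One could also encode an
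already computed monotone shrinkage rule in weights between consecutive means. Our
point is that the weights \eqref{eq:W}, which use only the distances and involve
no fitted mixture, are enough.

Several of our ingredients come from elsewhere. Doubly stochastic affinities are
used in spectral clustering \citep{zass}. For Gaussian kernels, their barycentric
map is known to approximate the gradient of the log-density \citep{sander,mordant}.
Monotonicity of the Bayes rule is exploited by \citet{koenker}, and \citet{jana}
minimize an unbiased risk estimate over monotone rules in the Poisson model.

\paragraph*{Contributions.}
\begin{itemize}
\item For $p=1$, the weights \eqref{eq:W} give a tree, although they need not be
  distance-decreasing (Theorem~\ref{thm:tree}). It is computed in
  $\mathcal O(K\log K)$ operations (Proposition~\ref{prop:algo}).
\item In any fixed dimension, the directional penalty attains the oracle risk and
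  the Euclidean penalty is within a factor $\sqrt p$ of the Bayes risk
  (Theorem~\ref{thm:bayes}). The bound holds for finite $K$ and assumes no
  separation, boundedness or moments of the means.
\item For $p=1$ and unequal group sizes, no level of any fusion tree has
  asymptotically smaller loss than ours (Theorem~\ref{thm:best}).
\item There are configurations on which all distance-decreasing weights fail
  together, while our estimator is consistent (Theorem~\ref{thm:fail}).
\end{itemize}

\paragraph*{Motivating example.}
Think of a taxonomy with two large families whose traits overlap slightly, and
many small families far from each other. With distance-decreasing weights, the
pull on a group is proportional to the number of its neighbors. Any penalty strong
enough to move the small families has already merged the two large ones. The
rescaling \eqref{eq:W} gives each group the same total weight. The pull then
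measures the \emph{relative} slope of the density, which is what the Bayes rule
depends on.

\section{Optimality conditions and Tweedie's formula}
\label{sec:opt}

Let $P(\beta)$ be the sum multiplying $\lambda$ in \eqref{eq:crit}, and define the
\emph{pull} on group $k$ by $s_k=\sum_\ell w_{k\ell}e_{k\ell}$. Since
$\Omega_{k\ell}(x)\ge\ip{x}{e_{k\ell}}$,
\begin{equation}\label{eq:minor}
  P(\beta)\ge\sum_{k<\ell}w_{k\ell}\ip{\beta_\ell-\beta_k}{e_{k\ell}}
  =-\ip{s}{\beta}.
\end{equation}

\begin{lemma}\label{lem:basic}
Let the design be balanced and let $\beta$ satisfy
$\ip{\beta_\ell-\beta_k}{e_{k\ell}}\ge0$ for all $k,\ell$. Put
$D_{k\ell}=\|\beta_\ell-\beta_k\|-\ip{\beta_\ell-\beta_k}{e_{k\ell}}$. Then
\[
  \|\hb-\beta\|^2\le\|\hb-\beta\|\,\|y+\lambda s-\beta\|
  +\eta\lambda\sum_{k<\ell}w_{k\ell}D_{k\ell}.
\]
\end{lemma}

\begin{proof}
The vector $y-\hb$ is a subgradient of $\lambda P$ at $\hb$, so
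$\ip{\hb-y}{\hb-\beta}\le\lambda P(\beta)-\lambda P(\hb)$. By assumption
$P(\beta)=-\ip s\beta+\eta\sum_{k<\ell}w_{k\ell}D_{k\ell}$. Apply
\eqref{eq:minor} to $\hb$, add $\ip{y-\beta}{\hb-\beta}$ to both sides and use the
Cauchy--Schwarz inequality.
\end{proof}

If $Y\sim\mathcal N(\theta,I_p)$ and $\theta$ is random, Tweedie's formula
\citep{robbins} reads $\E[\theta\mid Y=y]=y+\nabla\log\rho(y)$, where $\rho$ is
the density of $Y$. Lemma~\ref{lem:basic} thus calls for weights such that
$\lambda s_k$ estimates $\nabla\log\rho(y_k)$. For the weights \eqref{eq:W},
$\lambda_hs_k$ is exactly the logarithmic gradient of a density estimate.

\begin{proposition}\label{prop:gg}
Let $w=W$, let $U(x)=(2hK)^{-1/2}\sum_\ell a_\ell e^{-\|x-y_\ell\|/h}$ and put
$\hat\rho=U^2/\int U^2$. Then
\[
  \lambda_hs_k=\nabla\log\hat\rho(y_k),
\]
where derivatives at $y_k$ are symmetric derivatives. If $p=1$, then $\hat\rho$ is
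the estimator of \citet{good}: among densities $q$ with $\sqrt q\in H^1(\R)$, it
maximizes $K^{-1}\sum_k\log q(y_k)-\alpha\int q'^2/q$, for
$\alpha=h^2\int U^2/4$.
\end{proposition}

\begin{proof}
The gradient of $e^{-\|x-y_\ell\|/h}$ at $y_k$ is $G_{k\ell}e_{k\ell}/h$, and
$\sum_\ell a_\ell G_{k\ell}=1/a_k$. Hence $h\nabla U(y_k)/U(y_k)=s_k$. When $p=1$,
we have $U-h^2U''=K^{-1}\sum_k\delta_{y_k}/U(y_k)$. So $U$ minimizes the convex
functional $\frac12\int(U^2+h^2U'^2)-K^{-1}\sum_k\log U(y_k)$. Restricting this
functional to the functions $\|U\|_{L^2}\sqrt q$ gives the claim.
\end{proof}

The exponential spline form of the Good--Gaskins estimator is due to
\citet{montricher}, and \citet{eggermont} studied its convergence as a density
estimator.

\section{Doubly stochastic weights guaranteeing no split}
\label{sec:tree}

In this section and the next, $p=1$ and the groups are labeled so that
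$y_1<\dots<y_K$. Let $\mathcal M$ be the cone of nondecreasing vectors and let
$\Iso$ be the projection onto $\mathcal M$ with weights $m_k$. We use the
following standard facts \citep[Chapter~1]{rwd}. The vector $\Iso(x)$ equals the
weighted mean of $x$ on each of its \emph{blocks}, the maximal intervals on which
it is constant. Every initial segment of a block has a mean at least that of the
block. Conversely, any interval with this property lies inside one block. Finally,
$\Iso$ is nonexpansive in the supremum norm.

For an interval of indices $I=\{i,\dots,j\}$ and $k\in I$, let
\[
  F^I_k=\sum_{\ell>j}w_{k\ell}-\sum_{\ell<i}w_{k\ell}
\]
be the pull from outside $I$. We also define the \emph{chain weights} attached to
$W$. They are $w_{j,j+1}=\Phi_j$, and zero for non-consecutive pairs, where
\begin{equation}\label{eq:chain}
  \Phi_j=\sum_{k\le j<\ell}W_{k\ell},\qquad \Phi_0=\Phi_K=0 .
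\end{equation}
Their pulls $\Phi_k-\Phi_{k-1}$ are the same as those of $W$.

\begin{theorem}\label{thm:tree}
Suppose that $k\mapsto F_k^I/m_k$ is nondecreasing on every interval $I$. Then
\begin{equation}\label{eq:iso}
  \hb(\lambda)=\Iso\big((y_k+\lambda s_k/m_k)_k\big),
\end{equation}
and the path has no split. The hypothesis holds for
\begin{enumerate}
\item the weights $W$, in a balanced design;
\item the chain weights \eqref{eq:chain}, in any design;
\item the weights $m_km_\ell f(d_{k\ell})$, with $f\ge0$ nonincreasing.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:tree}. The third case is the theorem of
\citet{cgr}. In a balanced design the first two cases give the same path. By
Proposition~\ref{prop:gg}, its level $t\lambda_h$ is
$\Iso(y+t\,\hat\rho'(y)/\hat\rho(y))$. This is Tweedie's formula for noise
variance $t$, made monotone, so heights in the tree can be read as variances.

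\section{Fast homotopy algorithm}
\label{sec:algo}

\begin{proposition}\label{prop:algo}
For $p=1$ and $0<\epsilon<1$, the scaling $a$ can be computed to relative accuracy
$\epsilon$ in $\mathcal O(K\log(K/\epsilon))$ operations. Given $a$, the whole
path \eqref{eq:iso} takes $\mathcal O(K\log K)$ more.
\end{proposition}

\begin{proof}
Let $S_k=\sum_\ell G_{k\ell}^2$. We first show that
\begin{equation}\label{eq:box}
  1/2\le a_k\sqrt{S_k}\le1 .
\end{equation}
The triangle inequality gives $G_{\ell j}\le G_{kj}/G_{k\ell}$. Summing against
$a_j$ yields $a_\ell\ge a_kG_{k\ell}$, so
$1=a_k\sum_\ell a_\ell G_{k\ell}\ge a_k^2S_k$. For $k\le\ell\le j$ we have
$G_{kj}=G_{k\ell}G_{\ell j}$, whence
\[
  \Big(\sum_{\ell\ge k}a_\ell G_{k\ell}\Big)^2
  \le2\sum_{\ell\ge k}G_{k\ell}^2\sum_{j\ge\ell}W_{\ell j}
  \le2\sum_{\ell\ge k}G_{k\ell}^2 .
\]
The same bound holds for the sum over $\ell<k$. Thus $a_k^{-2}\le4S_k$, which
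proves \eqref{eq:box}.

Write \eqref{eq:sink} in the variables $x_k=a_k\sqrt{S_k}$, on the box
$[1/2,1]^K$. By \eqref{eq:box}, the matrix of the quadratic term is entrywise at
most $4W$, so its norm is at most $4$. The Hessian therefore lies between $I$ and
$8I$ on the box. Projected gradient descent with step $1/8$ contracts the
Euclidean error by a factor $7/8$, and $\mathcal O(\log(K/\epsilon))$ steps
suffice. After sorting, the vector $S$, each product with $G$, and the pulls take
$\mathcal O(K)$ operations, by the forward and backward recurrences of
\citet{cgr}.

Between fusions, a block $I$ has the value
$\sum_I(m_ky_k+\lambda s_k)/\sum_Im_k$. As in their algorithm, we keep the meeting
times of adjacent blocks in a heap. Each of the $K-1$ fusions changes a bounded
number of entries.
\end{proof}

The proof of Theorem~\ref{thm:tree} shows that \eqref{eq:iso} has no split for any
vector $s$. Approximate pulls therefore still give an exact tree.

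\section{Statistical guarantees}
\label{sec:stat}

\paragraph*{Settings.}
We begin with a balanced design and any fixed $p$. The means $\theta_k$ may be
deterministic. They may also be independent with arbitrary laws, and independent
of the noise. Let $\rho$ be the average of the densities of the $y_k$, and put
\[
  \psi=\nabla\log\rho,\qquad\beta^\star_k=y_k+\psi(y_k),\qquad
  R(\hb)=\frac1K\,\E\|\hb-\theta\|^2,\qquad R^\star=R(\beta^\star).
\]
By Tweedie's formula, $R^\star$ is the smallest risk of any rule that applies one
function to every $y_k$. If the $\theta_k$ are i.i.d., it is the Bayes risk, and
every estimator satisfies
\begin{equation}\label{eq:pyth}
  R(\hb)=R^\star+K^{-1}\E\|\hb-\beta^\star\|^2 .
\end{equation}

Let $\hat N$ be the number of unit lattice cubes that contain some $y_k$, and put
$N=\E\hat N$. If the means lie in $J$ unit balls, then $N\le CJ(\log K)^{p/2}$.
If they are i.i.d.\ from any fixed law, then $N=o(K)$ by dominated convergence.
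Unless stated otherwise, $C$ denotes constants that depend only on $p$.

\paragraph*{Attaining the Bayes risk.}

\begin{theorem}[Oracle inequality]\label{thm:bayes}
Let $\hb$ solve \eqref{eq:crit} with $w=W$ and $\lambda=\lambda_h$, in a balanced
design. For all $K$, all means, all $h\in(0,1]$ and all $\eta\in[0,1]$,
\[
  \frac1K\,\E\|\hb-\beta^\star\|^2\le\eta(\sqrt p-1)R^\star
  +C\big(\varepsilon_h+\sqrt{\eta\,\varepsilon_h}\big),
  \qquad\varepsilon_h=h^4+\frac{N}{Kh^{p+2}} .
\]
In particular, for i.i.d.\ means,
\begin{align*}
  R(\hb)&\le R^\star+C\varepsilon_h&&\text{if $p=1$ or $\eta=0$},\\
  R(\hb)&\le\sqrt p\,R^\star+C(\varepsilon_h+\sqrt{\varepsilon_h})
  &&\text{for Euclidean convex clustering.}
\end{align*}
\end{theorem}

The proof, in Appendix~\ref{app:bayes}, has two ingredients. First, a scaling of
$G$ whose row sums are close to one in mean square is close to $W$, with a
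constant that does not depend on $K$ or on the data. Second, such a scaling can be
written down in terms of $\sqrt\rho$. Its pulls are sums of independent terms, and
so are easy to analyze.

The bandwidth can be read off the data, which leaves nothing to tune.

\begin{corollary}\label{cor:adapt}
Let $p=1$ or $\eta=0$. Let $\hat h$ be the largest number $2^{-j}$, $j\ge0$, not
exceeding $((\hat N+\log K)/K)^{1/(p+6)}$. With this bandwidth,
\[
  \frac1K\,\E\|\hb-\beta^\star\|^2\le C\Big(\frac{N+\log K}{K}\Big)^{4/(p+6)} .
\]
Consequently $R(\hb)\le R^\star+o(1)$ whenever $N=o(K)$. For i.i.d.\ means from
any fixed law, $R(\hb)$ converges to the Bayes risk.
\end{corollary}

\begin{remark}[On the scope of the theorem]
For fixed $\eta>0$ and $p\ge2$, we do not know whether the factor $\sqrt p-1$ is
the best possible. The absence of splits and the $\mathcal O(K\log K)$ cost are
proved only for $p=1$. For $p\ge2$, \eqref{eq:crit} is a convex program with
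$\mathcal O(K^2)$ terms.
\end{remark}

\paragraph*{No other tree does better.}
Let $p=1$ and allow unequal group sizes. Fusion paths are continuous, so two
fitted means cannot cross without fusing and then splitting. Every level of every
fusion tree therefore lies in the cone $\mathcal M$ of vectors ordered like $y$.
We compare our estimator with the best point of this cone for the realized loss
\[
  \mathcal L(\beta)=\frac1K\sum_km_k(\beta_k-\theta_k)^2 .
\]

\begin{theorem}[Optimality among all trees]\label{thm:best}
Let $p=1$, with deterministic means $|\theta_k|\le B$ and $m_k\ge m_0>0$. Let
$\hb$ use the chain weights \eqref{eq:chain}, with $h=K^{-1/7}$ and
$\lambda=\lambda_h$. Then, with $C$ depending only on $m_0$,
\[
  \E\Big[\mathcal L(\hb)-\min_{\beta\in\mathcal M}\mathcal L(\beta)\Big]
  \le C\,\frac{B+\sqrt{\log K}}{\sqrt K}.
\]
\end{theorem}

The competitor may use both $y$ and $\theta$, and the means may depend on the
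group sizes in any way. The proof, in Appendix~\ref{app:best}, shows that the
criterion \eqref{eq:crit} estimates the loss up to an additive constant.

\paragraph*{Failure of distance-decreasing weights.}
Write $\hb^f(\lambda)$ for the solution with weights $f(d_{k\ell})$. In a balanced
design, nonincreasing $f$ cover the uniform, Gaussian, Cas-ANOVA and fused-ANOVA
weights.

\begin{theorem}\label{thm:fail}
For $p=1$ and a balanced design, there is a sequence of mean vectors for which the
estimator of Corollary~\ref{cor:adapt} has $R(\hb)\to0$, whereas
\[
  \inf_{f,\lambda}\ \frac1K\|\hb^f(\lambda)-\theta\|^2\longrightarrow1
  \quad\text{in probability}.
\]
The infimum is over all nonincreasing $f:(0,\infty)\to[0,\infty)$ and all
$\lambda\ge0$.
\end{theorem}

The limit $1$ is the loss of the raw means. The proof, in
Appendix~\ref{app:fail}, makes the motivating example precise.

\paragraph*{Separated classes.}
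The level $\lambda_h$ is chosen for estimation and need not have few blocks. When
there are separated classes, they appear higher up in the same tree. The classical
oracle property is thus retained, for growing $K$.

\begin{proposition}\label{prop:rec}
Let $p=1$, let the design be balanced and fix $\epsilon>0$. Suppose that the means
take $K^{o(1)}$ values, at least $(1+\epsilon)\sqrt{8\log K}$ apart. Take
$h=\hat h$ and $\lambda=\exp(\epsilon\sqrt{2\log K}/h)$. With probability tending
to one, the blocks of $\hb(\lambda)$ are the true classes, and each $\hb_k$ is
within $1/K$ of the average of its class.
\end{proposition}

The proof is in Appendix~\ref{app:rec}. No method can replace the constant $8$ by
a smaller one \citep{ndaoud}.

\appendix
\section{Proofs}

\subsection{Theorem \ref{thm:tree}: absence of splits}
\label{app:tree}

\paragraph*{The order is preserved.}
We show that projecting onto $\mathcal M$ does not increase the penalty. This is a
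classical criterion for the invariance of a convex set \citep{barthelemy}. Fix
$\beta$, let $\beta'=\Iso(\beta)$, and let $I(k)$ be the block of $\beta'$
containing $k$. Keeping only the pairs in different blocks gives
\[
  P(\beta)\ge-\sum_k\beta_kF_k^{I(k)},\qquad
  P(\beta')=-\sum_k\beta'_kF_k^{I(k)} .
\]
On each block $I$, the partial sums of $m_k(\beta_k-\beta_k')$ are nonnegative and
the total is zero. Since $F^I_k/m_k$ is nondecreasing, summation by parts gives
$\sum_I(\beta_k-\beta_k')F_k^I\le0$. Hence $P(\beta')\le P(\beta)$.

Because $y\in\mathcal M$, the projection does not increase the quadratic term
either. The unique minimizer of \eqref{eq:crit} therefore lies in $\mathcal M$.
There $P(\beta)=-\ip s\beta$, and completing the square gives \eqref{eq:iso}.

\paragraph*{Blocks persist.}
Let $I$ be a block at $\lambda_0$ and let $I'$ be a proper initial segment of $I$.
The weighted mean of $y_k+\lambda s_k/m_k$ on $I'$, minus its mean on $I$, is
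affine in $\lambda$. It is negative at $0$ and nonnegative at $\lambda_0$, so it
is nonnegative for all $\lambda\ge\lambda_0$. Thus $I$ stays inside one block.

\paragraph*{The three cases.}
For $k<k'$, the ratio $W_{k'\ell}/W_{k\ell}$ is nondecreasing in $\ell$. The rows
of $W$ are probability vectors, so row $k'$ stochastically dominates row $k$. Now
$F_k^I$ is the mean, under row $k$, of the nondecreasing function equal to $-1$,
$0$ and $1$ before, on and after $I$. This proves the first case. For chain
weights and $|I|\ge2$, $F^I$ is nonpositive at the first index, nonnegative at the
last and zero in between. In the third case each term of $F_k^I/m_k$ is
nondecreasing in $k$. \qed

\subsection{Theorem \ref{thm:bayes}: oracle inequality}
\label{app:bayes}

\subsubsection{Stability of the scaling}

\begin{lemma}\label{lem:stab}
Let $W$ be symmetric, doubly stochastic and positive semidefinite. For
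$x\in[0,\infty)^K$ put $A_{k\ell}=x_kx_\ell W_{k\ell}$, $r_k=\sum_\ell A_{k\ell}$
and $\nu_k=\sum_\ell|W_{k\ell}-A_{k\ell}|$. Then $\|\nu\|\le17\,\|r-\one\|$.
\end{lemma}

\begin{proof}
Let $T_k=(1-x_k)/(1+x_k)$. Then
$1-x_kx_\ell=\frac12(1+x_k)(1+x_\ell)(T_k+T_\ell)$. By symmetry,
\begin{align*}
  \ip{T}{\one-r}&=\frac12\sum_{k,\ell}W_{k\ell}(1-x_kx_\ell)(T_k+T_\ell)
  \ge\frac14\sum_{k,\ell}W_{k\ell}(T_k+T_\ell)^2\\
  &=\frac12\big(\|T\|^2+T^TWT\big)\ge\frac12\|T\|^2 .
\end{align*}
So $\|T\|\le2\|r-\one\|$. Next,
$(1-x_kx_\ell)_+\le(1-x_k)_++(1-x_\ell)_+\le2|T_k|+2|T_\ell|$. Therefore
\[
  \nu_k=2\sum_\ell(W_{k\ell}-A_{k\ell})_++r_k-1
  \le4|T_k|+4(W|T|)_k+|r_k-1| .
\]
The operator norm of $W$ is $1$, and the lemma follows.
\end{proof}

\subsubsection{An explicit approximate scaling}

Let $(\Theta,Y)$ be $(\theta_k,y_k)$ for a uniformly random index $k$. Then $Y$
has density $\rho$, and $Z=\Theta-Y$ is standard normal. For every $x\in\R^p$,
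\begin{equation}\label{eq:shift}
  \frac{\rho(z+x)}{\rho(z)}=\E\big[e^{\ip xZ-\|x\|^2/2}\mid Y=z\big].
\end{equation}
Each $\partial^\alpha\rho/\rho$ is thus the conditional mean of a Hermite
polynomial in $Z$. Put $v=\sqrt\rho$. Since $\partial^\alpha v/v$ is a polynomial
in these ratios, the inequalities of Jensen and H\"older give
\begin{equation}\label{eq:mom}
  \int|\partial^\alpha v/v|^q\rho\le C(\alpha,q,p)\qquad(1\le q<\infty),
\end{equation}
whatever the means are. The same holds for $\psi$ and its derivatives. Below,
$\|\cdot\|_2$ is the norm of $L^2(\R^p)$.

Let $J_h$ be the probability density proportional to $e^{-\|x\|/h}$. Its Fourier
transform is $(1+h^2\|\omega\|^2)^{-\kappa}$ with $\kappa=(p+1)/2$, and
$h\|\nabla J_h\|=J_h$ away from the origin. Define
\[
  g=\tfrac\kappa2h^2\Delta v,\qquad\tilde g=\max(-v,\min(g,v)),\qquad
  u=v-\tilde g ,
\]
where $\Delta$ is the Laplacian. Then $0\le u\le2v$ and $|g-\tilde g|\le g^2/v$.
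By \eqref{eq:mom},
\[
  \|g\|_2+\|\nabla g\|_2+\|g\nabla v/v\|_2\le Ch^2,\qquad\|g^2/v\|_2\le Ch^4 .
\]
Let $\tau=1/(Kh^p)$, $\mathcal D=\{\rho\ge\tau\}$ and
$b=(u/\rho)\one_{\mathcal D}$. Note that $b^2\rho\le4$ and $b^2\tau\le4$. Our
approximate scaling is
\[
  A_{k\ell}=K^{-1}\,b(y_k)\,b(y_\ell)\,J_h(y_k-y_\ell).
\]
It has the form required in Lemma~\ref{lem:stab}, whose notation $r,\nu$ we keep.
Write $\psi_k=\psi(y_k)$.

\begin{lemma}\label{lem:score}
We have $\E\|\nu\|^2\le CKh^2\varepsilon_h$ and
$\E\sum_k\|\lambda_hs_k-\psi_k\|^2\le CK\varepsilon_h$.
\end{lemma}

\begin{proof}
\emph{Bias.} Write $J_h*u=v+g+H$. With $t=h^2\|\omega\|^2$, the function
$J_h*(v-g)-(v+g)$ has Fourier transform $\mu(t)\hat v$, where
\[
  \mu(t)=(1+\kappa t/2)(1+t)^{-\kappa}-(1-\kappa t/2),\qquad
  (1+\sqrt t)\,|\mu(t)|\le Ct^2 .
\]
The rest of $H$ is $J_h*(g-\tilde g)$. Plancherel's formula, \eqref{eq:mom} and
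Young's inequality give $\|H\|_2+h\|\nabla H\|_2\le Ch^4$. Now
\begin{align*}
  \frac uv\,(J_h*u)-v&=(g-\tilde g)-\frac{g\tilde g}v+\frac uvH,\\
  \frac uv\,\nabla(J_h*u)-\nabla v&=-\frac{\tilde g}v\nabla v
  +\frac uv(\nabla g+\nabla H).
\end{align*}
These functions have $L^2$ norms at most $Ch^4$ and $Ch^2$ respectively. Let
$\mathbf J=(J_h,h\nabla J_h)$, with $\nabla J_h(0)=0$. Since
$\psi/2=\nabla v/v$, we obtain
\begin{equation}\label{eq:bias}
  \int_{\mathcal D}\big\|b\,(\mathbf J*u)-(1,h\psi/2)\big\|^2\rho\le Ch^6 .
\end{equation}

\emph{Fluctuations.} Put $s^A_k=\sum_\ell A_{k\ell}e_{k\ell}$, so that
\[
  (r_k,s_k^A)=b(y_k)\sum_\ell K^{-1}b(y_\ell)\,\mathbf J(y_k-y_\ell).
\]
Condition on $y_k=z\in\mathcal D$. The term $\ell=k$ of the sum has norm at most
$Cb(z)\tau\le C\sqrt\tau$. Call the other terms $X_\ell$, and define $X_k$ by the
same formula, with an independent copy of $y_k$ in place of $y_\ell$. Then
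\[
  \sum_{\ell=1}^K\E\|X_\ell\|^2
  =\frac1K\int b(x)^2\rho(x)\|\mathbf J(z-x)\|^2dx\le C\tau .
\]
This bounds both the variance of $\sum_{\ell\ne k}X_\ell$ and $\|\E X_k\|^2$.
Moreover $\sum_\ell\E X_\ell=\mathbf J*(u\one_{\mathcal D})(z)$. This is within
$C\sqrt\tau$ of $\mathbf J*u(z)$, because $u\le2\sqrt\tau$ outside $\mathcal D$.
Hence
\[
  \E\Big[\big\|(r_k,s^A_k)-b(z)\,\mathbf J*u(z)\big\|^2\ \Big|\ y_k=z\Big]
  \le Cb(z)^2\tau\le C\tau/\rho(z).
\]
If $y_k\notin\mathcal D$, then $(r_k,s_k^A)=0$, and we use
$h^2\|\psi_k\|^2\le1+h^6\|\psi_k\|^6$. Averaging over $k$ and applying
\eqref{eq:mom} and \eqref{eq:bias} gives
\begin{equation}\label{eq:trial}
  \frac1K\,\E\sum_k\Big[(r_k-1)^2+\|s_k^A-h\psi_k/2\|^2\Big]
  \le Ch^6+C\int\min(\rho,\tau).
\end{equation}

\emph{Conclusion.} A unit cube $Q$ is occupied with probability at least
$1-\exp(-K\int_Q\rho)\ge\frac12\min(1,K\int_Q\rho)$. Therefore
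$\int\min(\rho,\tau)\le\tau\int\min(K\rho,1)\le2\tau N$, and the right side of
\eqref{eq:trial} is at most $Ch^2\varepsilon_h$. Lemma~\ref{lem:stab} gives the
first claim. The second follows from $\|s_k-s_k^A\|\le\nu_k$.
\end{proof}

\subsubsection{The cost of the Euclidean norm}

The Jacobian of $\delta(z)=z+\psi(z)$ is $M(z)=\operatorname{Cov}(\Theta\mid Y=z)$.
It is positive semidefinite, so $\beta^\star$ satisfies the hypothesis of
Lemma~\ref{lem:basic}. Also $\int\rho\tr M=R^\star\le p$. Let $D_{k\ell}$ be as in
that lemma, for $\beta=\beta^\star$, and put
$V=\lambda_h\sum_{k<\ell}W_{k\ell}D_{k\ell}$.

\begin{lemma}\label{lem:V}
$K^{-1}\E V\le(\sqrt p-1)R^\star+C\sqrt{\varepsilon_h}$.
\end{lemma}

\begin{proof}
We will use $0\le D_{k\ell}\le d_{k\ell}+\|\psi_k\|+\|\psi_\ell\|$.

\emph{Distant pairs.} Tile $\R^p$ by cubes $Q$ of side $h$. Let $n_Q$ be the
number of points in $Q$ and let $a_Q$ be the sum of their $a_k$. Summing $W$ over
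the pairs in $Q$ gives $e^{-\sqrt p}a_Q^2\le n_Q$. The total weight between $Q$
and $Q'$ is thus at most $C(n_Q+n_{Q'})e^{-\operatorname{dist}(Q,Q')/h}$. Summing
over the cubes, we find
\[
  \sum_{k,\ell}W_{k\ell}d_{k\ell}^6\le Ch^6K .
\]
By the Cauchy--Schwarz inequality, the pairs with $d_{k\ell}>1$ contribute at most
$C\lambda_hh^3\big(K+(K\sum_k\|\psi_k\|^2)^{1/2}\big)$ to $V$. This has mean at
most $Ch^2K$.

\emph{Close pairs.} On the remaining pairs, replacing $W$ by $A$ costs at most
$\lambda_h\sum_k\nu_k(1+\|\psi_k\|)$. By Lemma~\ref{lem:score}, this has mean at
most $CK\sqrt{\varepsilon_h}$. Let $V'$ be the resulting sum, and set
\[
  \gamma(z,\xi)=\|M(z)\xi\|-\ip{M(z)\xi}{\xi}/\|\xi\|
  \ \in\ [0,\|\xi\|\tr M(z)].
\]
If $y_k=x$ and $y_\ell=x+h\xi$, integration along the segment gives
$D_{k\ell}\le h\int_0^1\gamma(x+th\xi,\xi)\,dt$. The joint densities of the pairs
$(y_k,y_\ell)$, $k\ne\ell$, sum to at most $K^2\rho\otimes\rho$. Furthermore
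$b\rho\le u$ and $u(x)u(x')\le(u(x)^2+u(x')^2)/2$. Substitute $z=x+th\xi$, and
replace $1-t$ by $t$ in the second square. With $\xi$ drawn from $J_1$, we get
\begin{equation}\label{eq:Vprime}
  \frac{\E V'}K\le\E_\xi\,\one_{\{h\|\xi\|\le1\}}\int_0^1\!\!\int
  \frac{u^2(z-th\xi)+u^2(z+th\xi)}2\,\gamma(z,\xi)\,dz\,dt .
\end{equation}

Let $\|x\|\le1$. By \eqref{eq:shift} and Jensen's inequality,
$\rho(\cdot+x)/\rho$ is bounded in $L^2(\rho)$, and
$(\rho(\cdot+x)+\rho(\cdot-x))/(2\rho)$ is within $C\|x\|^2$ of $1$ in
$L^2(\rho)$. In addition $|u^2-\rho|\le3v|g|$, and the moments of $\tr M$ under
$\rho$ are bounded, so
\[
  \int(v|g|)(z+x)\tr M(z)\,dz
  \le\|g\|_2\Big(\int\rho(z+x)(\tr M(z))^2dz\Big)^{1/2}\le Ch^2 .
\]
The right side of \eqref{eq:Vprime} is therefore at most
$\int\rho(z)\,\E_\xi\gamma(z,\xi)\,dz+Ch^2$. Finally, $\E\|\xi\|=p$, and
$e=\xi/\|\xi\|$ is uniform on the sphere and independent of $\|\xi\|$. Hence
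\[
  \E_\xi\gamma=p\,\E\|Me\|-\tr M\le\sqrt{p\tr(M^2)}-\tr M\le(\sqrt p-1)\tr M .
  \qedhere
\]
\end{proof}

\subsubsection{End of the proof}

Let $X=\|\hb-\beta^\star\|$ and $X_0^2=\sum_k\|\lambda_hs_k-\psi_k\|^2$.
Lemma~\ref{lem:basic} reads $X^2\le XX_0+\eta V$. It implies
$X\le X_0+\sqrt{\eta V}$, and then
\[
  X^2\le\eta V+X_0^2+X_0\sqrt{\eta V}.
\]
Take expectations and apply the Cauchy--Schwarz inequality,
Lemmas~\ref{lem:score} and~\ref{lem:V}, and $R^\star\le p$. This proves the main
inequality. The statements for i.i.d.\ means follow from \eqref{eq:pyth}, since we
may take $\eta=0$ when $p=1$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:adapt}]
Here $X\le X_0$ for every $h$ and every sample. The indicators of the occupied
cubes are negatively associated, so $\hat N$ obeys the Chernoff bounds
\citep{dubhashi}. Outside an event of probability $2K^{-4}$, the ratio
$(\hat N+\log K)/(N+\log K)$ thus lies in $[1/33,6]$. Then $\hat h$ belongs to a
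deterministic set of bounded size, whose elements are all of order
$((N+\log K)/K)^{1/(p+6)}$. Sum the bound of Lemma~\ref{lem:score} over this set.
On the exceptional event use $\|\lambda_{\hat h}s_k\|\le2/\hat h\le4K^{1/7}$ and
the fourth moment of $\psi$. That event contributes at most $C/K$. The last two
statements follow from the triangle inequality and \eqref{eq:pyth}.
\end{proof}

\subsection{Theorem \ref{thm:best}: optimality among all trees}
\label{app:best}

Since $m_k\le1$, each $y_k$ is distributed as a random mean with law
$\mathcal N(\theta_k,1/m_k-1)$ plus standard normal noise. So
Lemma~\ref{lem:score} applies, with $\rho$ the average of the densities $\rho_k$
of the $y_k$. Put $B'=B+\sqrt{\log K}$. We have $\E\max_ky_k^2\le CB'^2$, hence
$N\le CB'$ and
\begin{equation}\label{eq:X0}
  \E X_0^2\le CB'K^{3/7},\qquad X_0^2=\sum_k(\lambda_hs_k-\psi_k)^2 .
\end{equation}

By Theorem~\ref{thm:tree}, $\hb$ minimizes
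$Q(\beta)=\sum_km_k(y_k-\beta_k)^2-2\lambda_h\ip s\beta$ over $\mathcal M$. Let
$\zeta_k=m_k(y_k-\theta_k)+\psi_k$. Up to a term that does not involve $\beta$,
\[
  K\mathcal L(\beta)-Q(\beta)=2\sum_k\beta_k(\zeta_k+\lambda_hs_k-\psi_k).
\]
Let $\beta^\circ$ minimize $\mathcal L$ over $\mathcal M$, and put
$\mathcal E=K(\mathcal L(\hb)-\mathcal L(\beta^\circ))$. From
$Q(\hb)\le Q(\beta^\circ)$ we get
$\mathcal E\le2\ip{\hb-\beta^\circ}\zeta+2\|\hb-\beta^\circ\|X_0$. Since
$\beta^\circ$ is a projection onto a convex set,
$\mathcal E\ge m_0\|\hb-\beta^\circ\|^2$. Together these give
\begin{equation}\label{eq:excess}
  \mathcal E\le4\,|\ip{\hb-\beta^\circ}\zeta|+4X_0^2/m_0 .
\end{equation}

Let $\Xi=\sup_t|\sum_k\zeta_k\one_{\{y_k\le t\}}|$. Summation by parts gives
$|\ip\beta\zeta|\le3\|\beta\|_\infty\Xi$ for $\beta\in\mathcal M$. Truncation
shows that $\|\beta^\circ\|_\infty\le B$ and $\|\hb\|_\infty\le\max_k|y_k|$. In
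the original labeling, the terms of the sum defining $\Xi$ are independent. Their
means add up to zero for each $t$, because
\[
  \E\,m_k(y_k-\theta_k)\one_{\{y_k\le t\}}=-\rho_k(t),\qquad
  \sum_k\E\,\psi_k\one_{\{y_k\le t\}}=K\rho(t).
\]
Symmetrize, and apply Doob's inequality conditionally on the data. This yields
$\E\,\Xi^2\le16\sum_k\E\zeta_k^2\le CK$. The first term of \eqref{eq:excess}
therefore has mean at most $CB'\sqrt K$. With \eqref{eq:X0}, this proves the
theorem. \qed

\subsection{Theorem \ref{thm:fail}: failure of distance-decreasing weights}
\label{app:fail}

\paragraph*{The configuration.}
Let $L=\log K$ and $\mu=L^{1/3}$. Two large classes, of $\lfloor K/\sqrt L\rfloor$
groups each, have means $0$ and $\mu$. The other groups form small classes of size
$\lfloor K^{1/10}\rfloor$, the last one possibly smaller, with means
$K^2,2K^2,\dots$ Put $z_k=y_k-\theta_k$.

Rounding $y_k$ to the nearest class mean makes an error of at most
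$2|z_k|\one_{\{|z_k|\ge\mu/2\}}$, so $R^\star\to0$. Also $N\le K^{9/10+o(1)}$.
Corollary~\ref{cor:adapt} gives $R(\hb)\to0$.

Let $r=K^{-1/4}$, and call a small class \emph{regular} if its points are more
than $r$ apart. With probability tending to one, the following hold.
\begin{enumerate}
\item[(a)] All $|z_k|\le L$, and $\|z\|^2\le2K$.
\item[(b)] At least half of each large class lies within distance $1$ of its mean.
\item[(c)] Every interval of length $r/2$ in $[-2,\mu+2]$ contains at least
  $K^{0.7}$ points.
\item[(d)] The within-class sums of squares of the regular classes add up to
  $K(1-o(1))$.
\end{enumerate}
Claims (a) and (b) are standard. For (c), the cells of a grid of mesh $r/4$ have
expected counts at least $K^{3/4-o(1)}$, and the Chernoff bound applies. For (d),
the sum over all small classes is $K(1+o(1))$. A class is irregular with
probability $\mathcal O(K^{1/5}r)=o(1)$. By the Cauchy--Schwarz inequality, the
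irregular classes contribute $o(K)$ in mean.

\paragraph*{The large classes bound the penalty.}
Work on this event, and take any $f,\lambda$ such that $\hb=\hb^f(\lambda)$ has
$\|\hb-\theta\|^2\le K$. If $\hb$ were constant on the points of $[-1,\mu+1]$,
then (b) would give $\|\hb-\theta\|^2\ge\lfloor K/\sqrt L\rfloor\mu^2/4>K$ for
large $K$. So a block ends between two consecutive points $y_j<y_{j+1}$ of this
interval. By \eqref{eq:iso}, (a) and (c),
\[
  \lambda K^{1.4}f(r)\le\lambda\sum_{k\le j<\ell}f(d_{k\ell})
  =\sum_{k\le j}(\hb_k-y_k)\le\sqrt K\,\|\hb-y\|\le3K .
\]
Hence $\lambda f(r)\le3K^{-0.4}$.

\paragraph*{The small classes do not shrink.}
Let $I$ be a small class or the union of the two large classes. It is an interval
of indices, and $|\lambda F^I_k|\le3K^{0.6}$. The internal pulls $s_k-F_k^I$ have
nonnegative partial sums on $I$, with total zero. So every initial mean of
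$y+\lambda s$ on $I$ is at least $\min_I(y+\lambda F^I)$, and every final mean is
at most $\max_I(y+\lambda F^I)$. The isotonic fit of $y+\lambda s$ on $I$ alone
thus lies between these two numbers. These ranges are disjoint and increasing, so
$\hb$ is the concatenation of the separate fits.

On a regular class, $\lambda|s_k-F_k^I|\le3K^{-0.3}$, and $y+\lambda F^I$ is
nondecreasing. Therefore $|\hb_k-y_k-\lambda F_k^I|\le3K^{-0.3}$. Both $y$ and
$F^I$ are nondecreasing on $I$, so their empirical covariance is nonnegative. The
within-class sum of squares of $y+\lambda F^I$ is thus at least that of $y$. As
$\theta$ is constant on each class, (d) gives
$\|\hb-\theta\|^2\ge K(1-o(1))$, uniformly in $f$ and $\lambda$. The choice
$\lambda=0$ gives the matching upper bound. \qed

\subsection{Proposition \ref{prop:rec}: separated classes}
\label{app:rec}

We first bound the probability that a standard normal sample of any size has two
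consecutive values $t<t'$ with $t'-t>x$. Up to a factor $2$, symmetry lets us
assume $t'\ge x/2$. Condition on the order statistic $t$ that has $j$ points above
it. All of them must exceed $\max(t+x,x/2)$. By log-concavity of the normal tail,
this has probability at most $q^j$, where
$q=\mathbb P(Z>x/2)/\mathbb P(Z>-x/2)\le e^{-x^2/8}$. Summing over $j\ge1$ gives
the bound $2q/(1-q)$.

Put $\Gamma=\epsilon\sqrt{2\log K}$. There are $K^{o(1)}$ classes, so with
probability tending to one all gaps within classes are at most $\Gamma/2$. With
probability tending to one we also have $|y_k-\theta_k|\le\sqrt{2\log K}$ for all
$k$. The classes are then intervals, separated by gaps of at least $2\Gamma$.
Moreover $\hat N=K^{o(1)}$, so $h\le K^{-1/7+o(1)}$.

By \eqref{eq:W}, $1/K\le a_k\le1$. With $\lambda=e^{\Gamma/h}$, it follows that
\[
  \lambda\Phi_j\le K^2e^{-\Gamma/h}\ \text{ between classes},\qquad
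  \lambda\Phi_j\ge K^{-2}e^{\Gamma/(2h)}\ \text{ within a class}.
\]
Recall that $s_k=\Phi_k-\Phi_{k-1}$. For large $K$, every initial segment of a
class thus has a mean of $y+\lambda s$ at least that of the whole class. The
latter is within $K^2e^{-\Gamma/h}\le1/K$ of the class average of $y$. These
values increase strictly from one class to the next, and \eqref{eq:iso} concludes
the proof. \qed

\end{document}
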